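# Tight limits of switching control for underactuated multi-channel systems with noninstantaneous switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately $k$ pushing agents can control an object with $n>k$ degrees of freedom when each change of contact interrupts the pushing for a time $\Delta$. Lee, Dimarogonas and Kim proved convergence under such interruptions for a quasi-static object and a fixed target. We treat moving targets and drift, for quasi-static ($r=1$) and inertial ($r=2$) dynamics. For constant unit channels with cosine measure at least $\gamma$, and loads bounded by $h$, the optimal tracking error on the worst layout is, up to absolute constants,
$$h\Delta^r\Big(1+\frac{\nu}{k}\Big)^{r-1}\Big(1+\frac{\sqrt\nu}{k\gamma}\Big),\qquad \nu=\min\{n-k,\gamma^{-2}\}.$$
The lower bound allows unlimited force and full advance knowledge of the load, and an explicit feedback controller matches it. If $\sqrt\nu\ge8k\gamma$, the same expression gives the order of the largest $\Delta$ that guarantees stabilizability under Lipschitz drift. For $r=1$ and $n\to\infty$, we find the optimal causal error exactly. The upper bound extends to uniformly nondegenerate state-dependent channels for small $\Delta$. Finally, a planar example shows that pushing only in descent directions of the error norm can lose a factor of order $1/\gamma$.

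## I. Introduction

Robots that push a shared object are often too few to generate every required force and torque. They compensate by moving between contact points, which can be modeled as switching among the input channels of a multi-channel system. While they move, the reference keeps advancing and the object keeps drifting. This study asks how much accuracy must be lost as a result, whichever controller is used.

The closest earlier work is [1]. Its authors select channels by a mixed integer linear program (MILP) and compute forces by a quadratic program (QP). Their tracking theorem assumes instantaneous switching. Noninstantaneous switching is treated in [1, Thm. 4] for a quasi-static object with a constant target, where the error is frozen during each relocation. They identify frequent switching as the obstacle beyond that setting, and suggest offline planning, such as [2], as a remedy. How much any remedy can achieve is left open.

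Related restrictions appear in sparse control, surveyed in [3]. The authors in [4] characterize controllability under sparse inputs, the work in [5] bounds the control energy of actuator schedules, and [6] gives an upper bound on the mean-square error of a sparse feedback controller. In manufacturing, the authors in [7] bound buffer levels from above and below for a machine with set-up times. There, each action drains one buffer, which corresponds to orthogonal channels. Contact channels are not orthogonal: a small useful motion may require large pushes that nearly cancel. The bounds below quantify this effect.

Several of our tools are classical. The controller uses a greedy form of Maurey's sparsification [8], [9], a rearrangement lemma [10], and symmetric splitting [11]. The exact result uses matching pursuit [12] and a counting argument known in sparse approximation and source coding [13], [14]. Its form parallels the data-rate bounds in [15].

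Our contributions are as follows. The first three concern constant channels.

- We construct layouts on which no input achieves a smaller order of error than the expression in the abstract. If $\sqrt\nu\ge8k\gamma$, they also yield systems that cannot be stabilized once $\Delta$ exceeds a threshold (Theorem 1).
- We design a controller that matches both bounds (Theorem 2). This determines the optimal error up to absolute constants for the worst layout with a given cosine measure, and for the best layout with at most $m\ge2n$ channels. For each individual layout, it determines the error up to a factor depending only on $n$ (Theorem 3).
- For $r=1$, we obtain the exact high-dimensional limit of the worst-layout error. With one agent, it is attained using the channel selection rule of [1] (Theorem 4).
- We extend the controller to nonlinear systems for small $\Delta$ (Corollary 1), and give an example on which the law of [1] is far from optimal (Theorem 5).

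Section II states the problem. Sections III and IV give the lower and upper bounds. Section V applies them to nonprehensile manipulation, and Section VI concludes.

## II. Problem Formulation

### A. Notations and preliminaries

We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for the Euclidean norm. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $X\asymp Y$ means $cY\le X\le CY$.

A *layout* is a matrix $B=[b_1\cdots b_m]$ whose columns are unit vectors that positively span $\mathbb R^n$. Let $\Sigma_s=\{Bu: u\ge0,\ u\text{ is }s\text{-sparse}\}$.

**Definition 1.** For $s\ge1$, set
$$\gamma_s(B)=\min_{\|v\|=1}\ \max_{x\in\Sigma_s,\ \|x\|=1}v^\top x .$$

The number $\gamma_1(B)>0$ is the cosine measure [16], denoted $d_1$ in [1, Lemma 1]. We use two elementary facts.

**F1)** The unit sphere of $\mathbb R^N$ contains a set of at most $3^N$ points with cosine measure at least $1/2$. Any maximal $1$-separated subset has these properties.

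**F2)** Let $\omega_n$ be the volume of the unit $n$-ball. The fraction of unit vectors within distance $\varepsilon$ of a subspace of dimension at most $s<n$ is at most $(\omega_s\omega_{n-s}/\omega_n)\varepsilon^{n-s}$. Indeed, the segments joining these vectors to the origin lie in a product of two balls of radii $1$ and $\varepsilon$. The factor $\omega_s\omega_{n-s}/\omega_n$ is at most $2^{n/2}$, and it grows polynomially in $n$ for fixed $s$.

### B. System model

For $r\in\{1,2\}$, consider
$$q^{(r)}=f(x)+G(x)Bu,\qquad q\in\mathbb R^n, \tag{1}$$
where $x=q$ if $r=1$ and $x=[q;\dot q]$ if $r=2$. There are $k$ agents, denoted $n_a$ in [1], and we assume $1\le k<n$ throughout.

Until Section V, $G$ is constant and is absorbed into $B$, whose columns are normalized by rescaling the inputs. For a reference $q_d$, the error $e=q_d-q$ then satisfies
$$e^{(r)}=w-Bu,\qquad w=q_d^{(r)}-f(x). \tag{2}$$
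We call $w$ the *load*. A constant load represents gravity, or a reference with constant $q_d^{(r)}$.

**Definition 2.** A pair $(u,\delta)$ is *admissible* if the following hold.

1. The assignment $\delta(t)\in\{0,1\}^m$ is right-continuous and piecewise constant, with $\sum_i\delta_i=k$.
2. The input $u\ge0$ is measurable and locally bounded, and $u_i=0$ whenever $\delta_i=0$.
3. The switching times $t_1<t_2<\cdots$ are at least $\Delta>0$ apart, and $u=0$ on each *relocation interval* $[t_i,t_i+\Delta)$.

This is the switching model of [1, Thm. 4] with relocation time $\Delta$. We omit the upper force limit, which strengthens the lower bounds. Theorem 2 bounds the force used by our controller.

A controller is *causal* if any two loads that agree on $[0,t)$ produce the same $u$ on $[0,t)$ and the same $\delta$ on $[0,t]$.

**Problem 1.** For $h>0$ and zero initial error state, determine
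$$\mathcal E_r(B)=\inf_{\text{causal controllers}}\ \sup_{\|w(\cdot)\|\le h}\ \sup_{t\ge0}\|e(t)\|.$$
Determine also which $\Delta$ permit stabilization when the load is a Lipschitz function of the error state that vanishes at the origin.

For $\gamma\in(0,1)$, the answers involve
$$\nu=\min\{n-k,\gamma^{-2}\},\qquad \Psi=\frac{\sqrt\nu}{k\gamma},\qquad \Phi_r=\Big(1+\frac\nu k\Big)^{r-1}(1+\Psi). \tag{3}$$
Since $\sqrt\nu\le1/\gamma$,
$$\frac\nu k\le\Psi\le\frac1{k\gamma^2}. \tag{4}$$

## III. Lower Bounds for Noninstantaneous Switching

### A. Bounds for a given layout

An open time interval of length $j\Delta$ cannot contain $j+1$ instants of pushing that are separated by $j$ relocation intervals. Thus every admissible input has the following property for each integer $j\ge1$:

**(W)** At most $jk$ channels are used in any open interval of length $j\Delta$.

Suppose that $jk$ channels can advance the object in some direction only by moving it much farther sideways. The next lemma converts this into a bound on the error.

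**Lemma 1.** Let $\|v\|=1$, $P=I_n-vv^\top$, $j\ge1$ and $\kappa>0$, and suppose that
$$v^\top x\le\kappa\|Px\|\qquad\forall x\in\Sigma_{jk}. \tag{5}$$
Set $\Lambda_r=\kappa^{-1}\big(j\Delta/(2r)\big)^r$. For inputs satisfying (W), the following hold.

S1) If $w=hv$, every solution of (2) satisfies $\limsup_{t\to\infty}\|e(t)\|\ge h\Lambda_r$.

S2) If $w=L\|e\|v$ and $L\Lambda_r>1$, there are initial states arbitrarily close to the origin from which every solution is unbounded.

*Proof.* Write $w=\phi(t)v$, $T=j\Delta/r$ and $De(t)=e(t+T)-e(t)$. Integrating (2) $r$ times gives $D^re(t)=\psi(t)v-x(t)$, where
$$\psi(t)=\int_{[0,T]^r}\phi(t+s_1+\dots+s_r)\,ds$$
and $x(t)$ is the same integral of $Bu$. By (W), $x(t)\in\Sigma_{jk}$. Since $Px=-PD^re$, (5) yields
$$v^\top D^re(t)\ge\psi(t)-\kappa\|D^re(t)\|. \tag{6}$$

For S1, suppose that $\|e(t)\|\le E<h\Lambda_r$ for all large $t$. Then $v^\top D^re(t)\ge hT^r-2^r\kappa E>0$ for all large $t$. Summing over $t,t+T,t+2T,\dots$ shows that $D^{r-1}e$ is unbounded, a contradiction.

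For S2, let $\lambda=L^{1/r}$ and $\varepsilon>0$. The function $\varepsilon\exp(\lambda t)v$ solves (2) with $u=0$. Take its state at $t=0$ as the initial state, and use it to extend any controlled solution to $t<0$. Then (6) holds for all real $t$.

Suppose that the solution is bounded. For $0<\sigma<\lambda$, the integral $I_\sigma=\int_{\mathbb R}\exp(-\sigma t)\|e(t)\|\,dt$ is finite and positive. Multiply (6) by $\exp(-\sigma t)$ and integrate. With $z=\exp(\sigma T)$, and using $v^\top e\le\|e\|$, we obtain
$$(z-1)^rI_\sigma\ge L\Big(\frac{z-1}\sigma\Big)^rI_\sigma-\kappa(z+1)^rI_\sigma .$$
Dividing by $I_\sigma$ and letting $\sigma\to0$ gives $LT^r\le2^r\kappa$. This contradicts $L\Lambda_r>1$. ∎

The relocation intervals also impose an error directly.

**Lemma 2.** For every layout there is a unit vector $v$ such that, for $w=hv$, every admissible solution satisfies $\limsup_{t\to\infty}\|e(t)\|\ge h\big(\Delta/(2r)\big)^r$.

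*Proof.* Since $k<n$, we can choose $v$ outside the span of every $k$ columns. With finitely many switches, the error is then unbounded. Otherwise, take $T=\Delta/r$ in the definition of $D$. At each switching time, $D^re(t_i)=hT^rv$, so $\|e\|\ge hT^r/2^r$ somewhere in $[t_i,t_i+\Delta]$. ∎

### B. Worst-case layouts

The following layouts are obtained by flattening a set of coordinate axes along their common diagonal. Few channels can then make little progress along the diagonal.

**Theorem 1.** For all $1\le k<n$ and $\gamma\in(0,1)$, there exist a layout with $\gamma_1(B)\ge\gamma$ and a unit vector $v$ with the following properties.

S1) For $w=hv$, every admissible solution, from any initial state, satisfies
$$\limsup_{t\to\infty}\|e(t)\|\ge c\,h\Delta^r\Phi_r .$$

S2) Suppose that $\Psi\ge8$, $p\in[r]$ and $L\Delta^p\Phi_p\ge C$. For the Lipschitz load $w=L\|e^{(r-p)}\|v$, there are initial states arbitrarily close to the origin from which no admissible input keeps the state bounded.

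*Proof.* **Case 1:** $\Psi<8$. By (4), $\Phi_r\le81$. Hence S1 follows from Lemma 2, applied to a sufficiently fine net of the unit sphere.

**Case 2:** $\Psi\ge8$. By (4), $1\le k\le\gamma^{-2}/8$. Set $n_0=\lceil\nu/4\rceil$ and $N=k+n_0$. Then $N\le n$ and $N\le\gamma^{-2}/2$.

Decompose $\mathbb R^n=\mathbb R^N\oplus\mathbb R^{n-N}$. In the first summand, define
$$v=1_N/\sqrt N,\qquad \beta=\gamma\sqrt{2N}\le1,\qquad H=I_N-(1-\beta)vv^\top,$$
where $1_N$ is the all-ones vector. The layout consists of the normalized columns of $H$ and $-H$. If $N<n$, we add a set as in F1 in the second summand.

The singular values of $H$ lie in $[\beta,1]$, so normalization does not shorten its columns. For a unit vector $y=[y';y'']$, therefore,
$$\max_i b_i^\top y\ge\max\{\|Hy'\|_\infty,\ \|y''\|/2\}\ge\sqrt2\,\gamma\max\{\|y'\|,\|y''\|\}\ge\gamma .$$
Thus $\gamma_1(B)\ge\gamma$.

Next, let $j=1+\lfloor n_0/(2k)\rfloor$ and $s=jk$. These choices give
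$$N-s\ge n_0/2,\qquad N\le3s,\qquad 1+\nu/k\le9j. \tag{7}$$
The first component of any $x\in\Sigma_s$ equals $H\xi$ for an $s$-sparse vector $\xi$. By the Cauchy–Schwarz inequality, $|v^\top\xi|\le\sqrt{s/N}\,\|\xi\|$, and hence $|v^\top\xi|\le\sqrt{s/(N-s)}\,\|P\xi\|$. Moreover, $v^\top x=\beta v^\top\xi$ and $\|Px\|\ge\|P\xi\|$. By (7),
$$\beta\sqrt{\frac s{N-s}}\le\gamma s\sqrt{\frac{12}{n_0}}\le\frac{7\gamma s}{\sqrt\nu}=\frac{7j}\Psi .$$
So (5) holds with $\kappa=7j/\Psi$. For $p\in\{1,2\}$, (7) and $\Psi\ge8$ give
$$\Lambda_p=\frac\Psi{7j}\Big(\frac{j\Delta}{2p}\Big)^p\ge c\,\Delta^p\Phi_p .$$
Both claims now follow from Lemma 1. For S2, the lemma is applied with order $p$ to the variable $e^{(r-p)}$. ∎

**Remark 1.** The theorem covers all admissible inputs, including those planned offline. Case 2 uses only (W), so it also applies when agents relocate separately, each taking time $\Delta$ while the others keep pushing. For $r=2$, the systems in S2 satisfy Assumptions 1–3 of [1] with $q_d=0$. Hence [1, Thm. 4], which permits any finite relocation time, does not extend to the second-order class of [1].

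## IV. Order-Optimal Switching Control

### A. Channel schedule

We first represent a desired input $a$, approximately, as an average of a few inputs that $k$ agents can apply. Their order is chosen to keep the accumulated deviation small.

**Lemma 3.** There is an integer $M\le C(1+\nu/k)$, depending only on $n,k,\gamma$, with the following property. For every layout with $\gamma_1(B)\ge\gamma$ and every $a\in\mathbb R^n$, there are $k$-sparse vectors $\bar u_1,\dots,\bar u_M\ge0$ such that $\hat a=M^{-1}\sum_lB\bar u_l$ satisfies, for all $l\in[M]$,
$$\|\hat a-a\|\le\frac{\|a\|}{32},\qquad \|\bar u_l\|_1\le\frac{2\|a\|}\gamma,\qquad \Big\|\sum_{i\le l}(B\bar u_i-\hat a)\Big\|\le C\Psi\|a\|. \tag{8}$$

*Proof.* Assume $a\ne0$ and put $\ell=\|a\|/\gamma$. We repeatedly use one observation. If each term of a sum has a nonpositive inner product with the preceding partial sum, then the squared norm of every partial sum is at most the sum of the squared norms of its terms.

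**Case 1:** $\nu=\gamma^{-2}$. Let $M=\lceil4096/(k\gamma^2)\rceil$ and $Q=Mk$. We choose $z_1,\dots,z_Q\in\{\ell b_1,\dots,\ell b_m\}$ successively. With $Z_i=\sum_{i'\le i}(z_{i'}-a)$, let $z_i$ minimize $z_i^\top Z_{i-1}$.

Since $\gamma_1(B)\ge\gamma$, this minimum is at most $-\|a\|\|Z_{i-1}\|$. Thus $(z_i-a)^\top Z_{i-1}\le0$, and $\|Z_i\|\le2\ell\sqrt Q$ for all $i$.

Divide the sequence into $M$ consecutive blocks of length $k$. Let $\bar u_l$ be the coefficient vector of the average of block $l$. Then $\|\bar u_l\|_1=\ell$ and $\|\hat a-a\|=\|Z_Q\|/Q\le\|a\|/32$.

The partial sum in (8) equals $(Z_{lk}-\frac lMZ_Q)/k$. It vanishes if $M=1$. Otherwise $Q\le8192\gamma^{-2}$, and its norm is at most $4\ell\sqrt Q/k\le C\Psi\|a\|$.

In the remaining cases $\nu=n-k<\gamma^{-2}$. The convex hull of the channels contains the ball of radius $\gamma$. Hence a basic optimal solution of $\min\{\|\lambda\|_1:B\lambda=a,\ \lambda\ge0\}$ is $n$-sparse and satisfies $\|\lambda\|_1\le\ell$. Fix such a $\lambda$.

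**Case 2:** $\nu>n/4$. Let $M=\lceil2n/k\rceil$ and $Q=Mk$, so that $2n\le Q\le12\nu$. Split each nonzero vector $Q\lambda_ib_i$ into $\lceil Q\lambda_i/(2\ell)\rceil$ equal terms. There are at most $Q/2+n\le Q$ terms. After adding zeros, we have $Q$ terms $z_i$, each of norm at most $2\ell$, with average $a$.

Order these terms successively. The unused vectors $z_i-a$ sum to the negative of the current partial sum, so one of them has a nonpositive inner product with it. Choosing that vector next gives $\|Z_i\|\le3\ell\sqrt Q$ for all $i$.

Form blocks as in Case 1. Then $\hat a=a$ and $\|\bar u_l\|_1\le2\ell$, and the partial sums in (8) have norm at most $3\ell\sqrt{12\nu}/k$.

**Case 3:** $\nu\le n/4$. Fix $n$ indices containing the support of $\lambda$. Among them, the $2\nu$ smallest entries of $\lambda$ are each at most $2\ell/n$. Arrange these entries in $\nu$ pairs.

Define $\xi$ to equal $\pm(\lambda_i,-\lambda_{i'})$ on each pair $(i,i')$, and zero elsewhere. By the observation, the signs can be chosen successively so that $\|B\xi\|\le4\ell\sqrt\nu/n\le4\Psi\|a\|$.

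Take $M=2$, $\bar u_1=\lambda+\xi$ and $\bar u_2=\lambda-\xi$. Both vectors are nonnegative and vanish at one index of each pair, so both are $k$-sparse. Their average is $\lambda$, and (8) follows. ∎

### B. Controller and stability analysis

The controller operates in cycles of length $\Theta=6M\Delta$. At the beginning of a cycle, it computes
$$a=\frac e\Theta\quad(r=1),\qquad a=\frac e{\Theta^2}+\frac{3\dot e}{2\Theta}\quad(r=2), \tag{9}$$
and applies Lemma 3. The cycle is divided into $2M$ slots of length $3\Delta$, which are associated in order with
$$\bar u_1,\dots,\bar u_M,\bar u_M,\dots,\bar u_1 .$$
At the start of the slot for $\bar u_l$, the agents switch to $k$ channels containing its support. They apply $u=3\bar u_l$ during the middle third of the slot, and $u=0$ otherwise. This controller is causal and admissible. It solves at most one linear program per cycle and no integer program.

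For use in Section V, we analyze a more general system than (2). During cycle $i$, let
$$e^{(r)}=w-\big(B_i+\tilde B(t)\big)u, \tag{10}$$
where the layout $B_i$ is known at the start of the cycle, and $w,\tilde B$ are unknown.

**Theorem 2.** There is an absolute constant $c_*>0$ with the following property. Suppose that $\gamma_1(B_i)\ge\gamma$, that each column of $\tilde B$ has norm at most $\gamma/192$, and that constants $h,L_p\ge0$ satisfy
$$\|w\|\le h+\sum_{p=1}^rL_p\|e^{(r-p)}\|,\qquad \sum_{p=1}^rL_p\Delta^p\Phi_p\le c_* . \tag{11}$$
Set $\Omega(t)=h+(3/4)^{t/\Theta}\sum_{p=1}^r\Theta^{-p}\|e^{(r-p)}(0)\|$. For as long as these hypotheses hold, the closed loop satisfies:

S1) $\|e^{(r-p)}(t)\|\le C\Delta^p\Phi_p\,\Omega(t)$ for all $p\in[r]$;

S2) $\|u(t)\|_1\le C\,\Omega(t)/\gamma$.

*Proof.* We separate the oscillation caused by switching from the averaged motion, and then derive a contraction from one cycle to the next.

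**Step 1:** Shift time so that the current cycle starts at $0$, and define $\chi(t)=\int_0^t(B_iu-\hat a)\,ds$. At each slot boundary, $\chi$ equals $\pm3\Delta$ times one of the partial sums in (8). Also, (8) implies $\|B_i\bar u_l\|\le C\Phi_1\|a\|$. Therefore
$$\|\chi(t)\|\le C\Delta\Phi_1\|a\|,\qquad \chi(\Theta)=0. \tag{12}$$
The input is symmetric about the midpoint of the cycle. Hence $\chi(\Theta-t)=-\chi(t)$, and $\int_0^\Theta\chi\,dt=0$.

Since $\|u\|_1\le6\|a\|/\gamma$, we have $\|\tilde Bu\|\le\|a\|/32$. With $g=w+a-\hat a-\tilde Bu$, (10) becomes
$$e^{(r)}=-a+g-\dot\chi,\qquad \|g\|\le\|w\|+\|a\|/16. \tag{13}$$
The term $\dot\chi$ contributes nothing to the state at the end of the cycle.

**Step 2:** Let a superscript $+$ denote values at the start of the next cycle. For $r=1$, put $W=\|a\|$. Then $a^+=\int_0^1g(\Theta s)\,ds$.

For $r=2$, put $a'=\dot e(0)/\Theta-a$ and $W=\max\{\|a\|,2\|a'\|\}$. Then $\dot e(0)=\Theta(a+a')$ and $e(0)=-\Theta^2(a+3a')/2$. Integration of (13) gives
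$$a^+=a'+\int_0^1\big(\tfrac52-s\big)g(\Theta s)\,ds,\qquad (a')^+=-\int_0^1\big(\tfrac32-s\big)g(\Theta s)\,ds .$$
For either order,
$$W^+\le W/2+2\sup\|g\|. \tag{14}$$

**Step 3:** Let $\bar w$ be the supremum of $\|w\|$ from the start of the cycle to the current time. By Lemma 3 and (4), $\Theta\le C\Delta(1+\nu/k)\le C\Delta\Phi_1$. Integrating (13) once or twice and using (12) gives
$$\|e^{(r-p)}\|\le C\Delta^p\Phi_p(W+\bar w),\qquad p\in[r]. \tag{15}$$
By (11), $\bar w\le h+Cc_*(W+\bar w)$. Choose $c_*$ so that $Cc_*\le1/17$. Then $\bar w\le2h+W/16$, and (13)–(14) yield
$$W^+\le\tfrac34W+4h .$$
In cycle $i$, therefore, $W\le(3/4)^iW_0+16h$, where $W_0$ is the initial value. Now S1 follows from (15), and S2 follows from $\|u\|_1\le6W/\gamma$. ∎

**Remark 2.** From zero initial error, the total force is $O(h/\gamma)$, the order of the load term in the force bound of [1, Thm. 3]. For $h=0$, the theorem gives exponential stability, with a finite force limit on each bounded set of initial states. Together with Theorem 1, it shows that for $\Psi\ge8$ and loads satisfying $\|w\|\le L\|e^{(r-p)}\|$, the largest relocation time that guarantees stabilizability has order $(L\Phi_p)^{-1/p}$.

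### C. Optimal tracking error

**Theorem 3.** For $r\in\{1,2\}$ and $1\le k<n$, the following statements hold.

S1) For every $\gamma\in(0,1)$,
$$\sup_{\gamma_1(B)\ge\gamma}\mathcal E_r(B)\asymp h\Delta^r\Phi_r .$$

S2) Every layout satisfies
$$c\,\frac{h\Delta^r}{\gamma_k(B)}\le\mathcal E_r(B)\le Cn^{r-1/2}\,\frac{h\Delta^r}{\gamma_k(B)} .$$

S3) For $m\ge2n$, the infimum over layouts with at most $m$ channels satisfies
$$\inf_B\mathcal E_r(B)\asymp h\Delta^r\Big(1+\frac n{k\log(m/n)}\Big)^r .$$

*Proof.* S1 combines Theorems 1 and 2.

For S2, note that $\gamma_k<1$, because $\Sigma_k$ lies in finitely many proper subspaces. A minimizing $v$ in Definition 1 satisfies (5) with $j=1$ and $\kappa=\gamma_k/\sqrt{1-\gamma_k^2}$. Since $\max\{1,1/\kappa\}\ge1/(\sqrt2\gamma_k)$, Lemmas 1 and 2 give the lower bound.

By compactness, finitely many unit vectors of $\Sigma_k$ have cosine measure at least $\gamma_k/2$. Regard them as the channels of one virtual agent, implemented by the whole team. Theorem 2 for one agent gives the upper bound.

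For S3, choose an absolute constant $c_0>0$ so small that $s\le c_0n/\log(m/n)$ implies $s\le n/2$ and $\binom ms<2^n$. This is possible because $\binom ms\le(3m/s)^s$. Set $j=\lfloor c_0n/(k\log(m/n))\rfloor$. If $j=0$, Lemma 2 gives the lower bound.

If $j\ge1$, F2 shows that at most a fraction $2^{-n}$ of the sphere lies within distance $1/8$ of the span of any given $jk$ columns. Some unit vector $v$ is therefore farther than $1/8$ from all these spans. It satisfies (5) with $\kappa=8$, and Lemma 1 gives the lower bound.

For the upper bound, take $B=[I_n\ {-I_n}]$ if $m<3n$. Otherwise, let $n_b=\lfloor\log_3(m/n)\rfloor$. Split the coordinates into $\lceil n/n_b\rceil$ blocks of size at most $n_b$, and use F1 in each block. This requires at most $m$ channels and gives $\gamma_1\ge\frac12\lceil n/n_b\rceil^{-1/2}$.

In both cases, $\gamma_1^{-2}\le C(1+n/\log(m/n))$. Theorem 2 with $\gamma=\gamma_1$, together with (4), completes the proof. ∎

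For $k\le n/2$, the worst-layout error has two regimes:
$$\Phi_r\asymp\begin{cases}\big(1+\frac1{k\gamma^2}\big)^r,&\gamma\ge n^{-1/2},\\[4pt] \dfrac{n^{r-1/2}}{k^r\gamma},&\gamma\le n^{-1/2}.\end{cases}$$
Taking $k=1$ in the second regime shows that the factor $n^{r-1/2}$ in S2 cannot be reduced in order.

### D. Exact limit for quasi-static systems

We use the following result of Wyner [17]. For fixed $\varphi\in(0,\pi/2)$, the unit sphere of $\mathbb R^n$ can be covered by $(\sin\varphi)^{-n}\exp(o(n))$ caps of angular radius $\varphi$.

**Theorem 4.** Fix $k\ge1$ and $\gamma\in(0,1)$, and let $\rho=(1-\gamma^2)^{k/2}$. Then
$$\lim_{n\to\infty}\ \sup_{\gamma_1(B)\ge\gamma}\mathcal E_1(B)=h\Delta\Big(1+\frac1{1-\rho}\Big). \tag{16}$$
The right-hand side is an upper bound in every dimension.

*Proof.* **Step 1: upper bound.** Use cycles of length $\Delta+\tau$, where $\tau>0$. At the start of a cycle, set $y=e$. Repeat $k$ times the update $y\leftarrow y-(b^\top y)b$, where the channel $b$ maximizes $b^\top y$. This produces $x\in\Sigma_k$ with $\|e-x\|\le\rho\|e\|$. Relocate to the selected channels, and apply $Bu=x/\tau$ for time $\tau$.

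Then $\|e^+\|\le\rho\|e\|+h(\Delta+\tau)$, so the error at the start of each cycle is at most $h(\Delta+\tau)/(1-\rho)$. By convexity of the norm, the error within a cycle exceeds its starting value by at most $h(\Delta+\tau)$. Let $\tau\to0$.

**Step 2: layout for the lower bound.** Normalize $h\Delta=1$, and fix $E$ with $2<E<1+1/(1-\rho)$. Then $\rho(E-1)/(E-2)>1$, so there is an integer $J\ge1$ with
$$\frac{\rho^{J+2}}2\Big(\frac{E-1}{E-2}\Big)^J>E. \tag{17}$$
Wyner's result gives layouts with $\gamma_1\ge\gamma$ and $m=(1-\gamma^2)^{-n/2}\exp(o(n))$. Choose a unit vector $\zeta$ outside the span of every $k$ columns.

Put $s=(J+2)k$ and $\varepsilon=\rho^{J+2}/2$. At most $m^s=\rho^{-(J+2)n}\exp(o(n))$ subspaces are spanned by $\zeta$ and $s$ columns. By F2, their $\varepsilon$-neighborhoods cover at most a fraction $2^{-n}\exp(o(n))$ of the sphere. For all large $n$, some unit vector $v$ is thus farther than $\varepsilon$ from all of them.

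**Step 3: construction of the load.** Suppose that a causal controller guarantees $\|e\|\le E$. Outside relocation intervals, apply the load $h\zeta$. This always forces another switch, since otherwise the error is unbounded. By causality, we may choose the load during each relocation after seeing the new assignment.

Let $V_i$ be spanned by $\zeta$ and the channels assigned at $t_i$, with $t_0=0$. Put $U_i=V_0+\dots+V_i$. During the first relocation, apply $hv$. Then $e(t_2)\in\mu_2v+U_1$ with $\mu_2=1$.

Suppose that $e(t_i)\in\mu_iv+U_{i-1}$, where $2\le i\le J+1$ and $\mu_i>0$. Let $y_i$ be the orthogonal projection of $e(t_i)$ onto $V_i^\perp$. It lies in $\mu_iv+U_i$, so it is nonzero. Apply the load $hy_i/\|y_i\|$ during relocation $i$. Then
$$e(t_{i+1})\in\big(1+1/\|y_i\|\big)y_i+V_i .$$
Thus the induction continues with $\mu_{i+1}=(1+1/\|y_i\|)\mu_i$, and $\|e(t_{i+1})\|\ge\|y_i\|+1$.

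The controller must also withstand a load directed along $e(t_{i+1})$ during the next relocation. That load would increase the error by $1$, so $\|y_i\|\le E-2$. Consequently,
$$E\ge\|e(t_{J+2})\|\ge\varepsilon\mu_{J+2}\ge\varepsilon\Big(\frac{E-1}{E-2}\Big)^J,$$
which contradicts (17). Hence $\mathcal E_1(B)\ge E$ for all large $n$, and (16) follows. ∎

**Remark 3.** The quasi-static MILP of [1] selects the $k$ largest values of $\max\{0,b_i^\top e\}$. For $k=1$, this is the selection in Step 1, so no other rule improves (16). For $k>1$, list each channel $k$ times and break ties in favor of copies of one channel. Under the MILP rule, the team then acts as a single agent. Updating the residual between selections, as in Step 1, avoids this loss.

## V. Application to Nonprehensile Cooperative Manipulation

### A. State-dependent channels

We return to (1), where the columns of $B$ need not have unit length. Let $x_d(t)$ be the state of a $C^r$ reference.

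**Corollary 1.** Suppose that $f,G$ are Lipschitz, $\dot x_d$ is bounded, $\|q_d^{(r)}-f(x_d)\|\le h$ and $x(0)=x_d(0)$. At every state within distance $1$ of the reference trajectory, suppose that $\|G(x)b_i\|\ge g_0>0$ for all $i$, and that the normalized columns of $G(x)B$ have cosine measure at least $\gamma$. Then, for all sufficiently small $\Delta$, an admissible causal controller achieves
$$\sup_t\|e(t)\|\le Ch\Delta^r\Phi_r,\qquad \sup_t\|u(t)\|_1\le\frac{Ch}{\gamma g_0}.$$

*Proof.* At the start $t'$ of each cycle, freeze $G$, normalize the columns of $G(x(t'))B$, and rescale the inputs accordingly. This gives (10), where the columns of $\tilde B(t)$ have norm $O(\|x(t)-x(t')\|)$. Since $f$ is Lipschitz, (11) holds for small $\Delta$.

Consider the maximal interval on which $\|x-x_d\|\le1$ and the columns of $\tilde B$ have norm at most $\gamma/192$. On it, Theorem 2 gives $\|x-x_d\|=O(\Delta)$, and hence
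$$\|x(t)-x(t')\|\le2\sup\|x-x_d\|+\Theta\sup\|\dot x_d\|=O(\Delta).$$
For small $\Delta$, both conditions hold with a uniform margin, so the interval is unbounded. The estimates follow from Theorem 2. ∎

**Remark 4.** The factor $1/\gamma$ is also necessary for the nonlinear pushed square of [1]. With unit friction constants and moment arm $l\le1/2$, its position $q_p$ and heading $\vartheta$ satisfy $\dot q_p=R(\vartheta)n_iu_i$ and $\dot\vartheta=\pm lu_i$. Here $R(\vartheta)$ is the planar rotation and $n_i$ is an inward face normal. The cosine measure lies between $l/2$ and $l$.

Let one agent track $q_p=0$ and $\vartheta=ht$, where $h\Delta\le\pi$. If the heading error is bounded, then for each $\alpha\in(0,h\Delta)$ the body turns through $\alpha$ in arbitrarily late intervals of length at most $\Delta$. Only one channel acts in such an interval, so the position moves by $(2/l)\sin(\alpha/2)$. Thus $\limsup\|q_p\|\ge\sin(h\Delta/2)/l$, which matches Corollary 1 for small $\Delta$.

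### B. Comparison with the event-triggered law

For $r=1$, call a controller a *descent law* if $u_i=0$ whenever $b_i^\top e\le0$. The quasi-static QP controller of [1] is a descent law for all gains, by the closed form in [1, Thm. 2]. The following example concerns a moving target, which [1, Thm. 4] does not cover.

**Theorem 5.** Let $r=k=1$, $n=2$ and $\gamma=\sin\alpha$ with $0<\alpha\le\pi/6$. Take
$$b_1=[\cos\alpha;\sin\alpha],\quad b_2=[-\cos\alpha;\sin\alpha],\quad b_3=[0;-1],$$
with $f=0$, $\dot q_d=[0;h]$ and $e(0)=0$. Then $\gamma_1(B)=\gamma$, and the following hold.

S1) The controller of Section IV-B achieves $\sup\|e\|\le Ch\Delta/\gamma$.

S2) Every admissible descent law has $\limsup\|e\|\ge0.4\,h\Delta/\gamma^2$.

S3) The law of [1, Thm. 4], with scalar gain $K_q$, decay parameter $c_d$ and relocation time $\Delta$, also has $\limsup\|e\|\ge0.8\,(h/\gamma)\sqrt{\Delta/c_d}$.

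*Proof.* The largest angular gap between channels is $\pi-2\alpha$, so $\gamma_1=\sin\alpha$. Since $\nu=1$, Theorem 2 gives S1.

Distinct channels have negative inner products, and $b_1^\top w=b_2^\top w>0$. For $i\in\{1,2\}$, a descent law therefore makes $b_i^\top e$ increase whenever it is nonpositive. Hence $e$ stays in the cone $\{b_1^\top e\ge0,\ b_2^\top e\ge0\}$, which has half-angle $\alpha$ about $w$. In this cone $u_3=0$.

While the assignment is fixed, one of the two unit boundary directions of the cone is orthogonal to $Bu$. Projecting onto it gives, for $t<t'$ in such an interval,
$$\|e(t')\|\ge(1-2\gamma^2)\|e(t)\|+h(t'-t)\cos\alpha. \tag{18}$$
With finitely many switches, the error is unbounded. Otherwise, iterating (18) between switching times gives $\limsup\|e\|\ge h\Delta\cos\alpha/(2\gamma^2)$. This proves S2.

For S3, let $V=\|e\|^2/2$. With scalar $K_q$, the QP constraint of [1] reads $e^\top Bu\ge c_dV+e^\top w$. Its right-hand side is positive at every nonzero point of the cone. The minimum-norm input therefore gives $\dot V=-c_dV$ during pushing.

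Suppose that $\|e\|\le E$ for all large times. By (18), each late pushing interval lasts at most $2\gamma^2E/(h\cos\alpha)$. It thus reduces $\|e\|$ by at most $c_d\gamma^2E^2/(h\cos\alpha)$. The pause of length $\Delta$ that follows increases $\|e\|$ by at least $h\Delta\cos\alpha$. Boundedness requires $c_d\gamma^2E^2\ge h^2\Delta\cos^2\alpha$, which proves S3. ∎

With fixed gains, the error of the event-triggered law in this example is at least of order $\sqrt\Delta$, while the optimum has order $\Delta$. Retuning the gains cannot remove the extra factor $1/\gamma$ in S2. To remove it, an agent must sometimes push in a direction that does not reduce the current error.

## VI. Conclusion

We obtained matching lower and upper bounds on the tracking error caused by noninstantaneous switching, for constant channels and first- or second-order dynamics. On the worst layouts, offline planning and unlimited force improve on the proposed feedback controller by at most an absolute constant. For $\Psi\ge8$, the same bounds determine the order of the largest relocation time that guarantees stabilizability under Lipschitz drift.

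The absolute constants in Theorems 1–3 have not been optimized. The stabilizability threshold for $\Psi<8$ and an inertial counterpart of the exact limit (16) remain to be determined.

## References

[1] D. Lee, D. V. Dimarogonas and H. J. Kim, "Switching control of underactuated multi-channel systems with input constraints for cooperative manipulation," arXiv:2511.22810, 2025.

[2] B. P. Graesdal et al., "Towards tight convex relaxations for contact-rich manipulation," *Robotics: Science and Systems*, 2024.

[3] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[4] G. Joseph and C. R. Murthy, "Controllability of linear dynamical systems under input sparsity constraints," arXiv:1912.12224, 2019.

[5] M. Siami, A. Olshevsky and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606, 2018.

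[6] K. P. V. S. Kondapi et al., "Discrete-time linear dynamical system control using sparse inputs with time-varying support," arXiv:2506.18514, 2025.

[7] J. R. Perkins and P. R. Kumar, "Stable, distributed, real-time scheduling of flexible manufacturing/assembly/disassembly systems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

[8] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[9] M. Welling, "Herding dynamical weights to learn," *Int. Conf. Machine Learning*, 2009.

[10] M. I. Kadets and V. M. Kadets, *Series in Banach Spaces*, Birkhäuser, 1997.

[11] G. Strang, "On the construction and comparison of difference schemes," *SIAM J. Numer. Anal.*, vol. 5, 1968.

[12] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. Signal Process.*, vol. 41, 1993.

[13] M. Akçakaya and V. Tarokh, "A frame construction and a universal distortion bound for sparse representations," *IEEE Trans. Signal Process.*, vol. 56, 2008.

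[14] R. Venkataramanan, T. Sarkar and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] G. N. Nair, F. Fagnani, S. Zampieri and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[16] T. G. Kolda, R. M. Lewis and V. Torczon, "Optimization by direct search: New perspectives on some classical and modern methods," *SIAM Review*, vol. 45, 2003.

[17] A. D. Wyner, "Random packings and coverings of the unit $n$-sphere," *Bell Syst. Tech. J.*, vol. 46, 1967.
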